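\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\optlp}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sNB}{\mathrm{sNB}}
\DeclareMathOperator{\sgn}{sgn}

\title{Differential Privacy on Trust Graphs:\\ Tight Bounds in the Low-Privacy Regime}
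\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differential privacy on a trust graph, each user is protected against the coalition of all its non-neighbors. For summing inputs in $\{0,\dots,\Delta\}$, Ghazi, Kumar, Manurangsi, and Wang bounded the error from above using the fractional domination number and from below using the packing number, and asked to close the gap. We determine the optimal mean-squared error up to a universal constant, for every graph and every $\Delta$, once $\eps$ exceeds a constant times the logarithm of the maximum degree. The lower bound holds for all interactive protocols. For small $\Delta$, the error is $\Theta(\kappa\Delta^3e^{-\eps})$, where $\kappa$ is the fractional clique cover number of the square of the graph. For large $\Delta$, it also depends on the Lov\'asz number $\vartheta$ of the square, and on vertex-transitive graphs it is $\Theta(\vartheta^{1/3}\kappa^{2/3}\Delta^2e^{-2\eps/3})$. We show that the logarithmic condition on $\eps$ is necessary for this characterization, and we extend the result to the robust model.
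\end{abstract}

\section{Introduction}

The accuracy attainable under \emph{differential privacy} (DP)~\cite{DMNS06} depends on who may see the raw data. Consider summing $n$ numbers in $\{0,\dots,\Delta\}$. In the \emph{central} model, a curator sees all of them and adds one noise sample. In the \emph{local} model~\cite{KLN11}, each user adds a sample of its own, and the resulting factor of $n$ in the mean-squared error (MSE) cannot be avoided~\cite{BNO08,CSS12}.

\paragraph{Trust Graph DP.}
Ghazi, Kumar, Manurangsi, and Wang~\cite{GKMW24} introduced \emph{Trust Graph DP (TGDP)}, which contains both models. The users are the vertices of a graph $G$, and the joint view of the non-neighbors of any user must be $\eps$-DP in that user's input. Their main theorem~\cite[Theorem 4]{GKMW24} gives MSE at most $2\Delta^2\optlp/\eps^2$, where $\optlp$ is the fractional domination number of $G$. For $\eps=O(1)$, they prove a lower bound of $\Omega(\Delta^2\rho)$, where $\rho$ is the packing number. The two parameters can differ by a factor of order $\sqrt n$, and they left open how the error really depends on the graph.

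We study this question in the \emph{low-privacy regime}, where $\eps$ is large. Here a curator can do exponentially better than $\Delta^2/\eps^2$, achieving MSE $O(\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\})$~\cite{GV16}. Harrison and Manurangsi~\cite{HM25} attain this rate with infinitely divisible noise. Substituting their noise into the protocol of~\cite{GKMW24} gives $\optlp$ times the curator's error, which is the best bound in this regime that we can derive from the literature.

\paragraph{Our Results.}
Let $d$ be one plus the maximum degree of $G$. Let $\kappa(\cdot)$ and $\vartheta(\cdot)$ be the weighted fractional clique cover number and the weighted Lov\'asz number of the square $G^2$ (Section~\ref{sec:params}). Their unweighted values satisfy $\rho\le\vartheta\le\kappa\le\optlp$. Applying arithmetic to vectors coordinatewise, define
\begin{equation}\label{eq:phi}
\Phi(G,\eps,\Delta):=\inf_{\sigma\in[0,\Delta]^V}\left\{\vartheta(\sigma^2)+e^{-\eps}\Delta^3\,\kappa\Big(\frac1{1+\sigma}\Big)\right\}.
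\end{equation}
Our main result (Theorem~\ref{thm:main}) is that \emph{the optimal MSE is $\Theta(\Phi)$ for every $G$, every $\Delta$, and every $\eps\ge\max\{8,\,4.5\ln d\}$}. The hidden constants are universal, and the condition on $\eps$ does not involve the number of users.

The formula simplifies for small and for large $\Delta$ (Corollary~\ref{cor:regimes}), as shown below. Here
\[
\Psi:=\inf_{s\in(0,\infty)^V}\big\{\vartheta(s^2)+\kappa(1/s)\big\}.
\]
This parameter is at most $2\vartheta^{1/3}\kappa^{2/3}$, and on vertex-transitive graphs it is at least $\vartheta^{1/3}\kappa^{2/3}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Inputs & Upper bound from \cite{GKMW24,HM25} & Optimal MSE\\
\midrule
Integers, $\Delta^3\le e^\eps/d$ & $O(\optlp\,\Delta^3e^{-\eps})$ & $\Theta(\kappa\,\Delta^3e^{-\eps})$\\
Integers, $\Delta^3\ge e^\eps$ & $O(\optlp\,\Delta^2e^{-2\eps/3})$ & $\Theta(\Psi\,\Delta^2e^{-2\eps/3})$\\
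Reals in $[0,1]$ & $O(\optlp\,e^{-2\eps/3})$ & $\Theta(\Psi\,e^{-2\eps/3})$\\
\bottomrule
\end{tabular}
\end{center}

Thus neither $\optlp$ nor $\rho$ gives the right dependence on the graph, and each can be off by a factor of $\widetilde\Omega(\sqrt n)$. In fact, no single graph parameter multiplies the curator's error, since $\kappa$ and $\Psi$ can be polynomially far apart (Proposition~\ref{prop:examples}).

We also show that $\optlp$ can be replaced by $\kappa$ in the main theorem of~\cite{GKMW24} for \emph{all} $\eps$, with the same constant (Theorem~\ref{thm:clique}). As $\eps\to\infty$, we find the leading constant of the optimal error to within a factor of two, and exactly when every user has a twin (Theorem~\ref{thm:constant}). Finally, we extend the characterization to the robust model of~\cite{GKMW24} (Theorem~\ref{thm:robust}).

Our results have two limitations. The formula~\eqref{eq:phi} does not describe the error at constant $\eps$ on graphs of unbounded degree, and it can fail polynomially already at $\eps=\frac18\ln d$ (Proposition~\ref{prop:examples}). Also, unlike the protocol of~\cite{GKMW24}, ours are not computationally efficient in general. They need a fractional clique cover, and the protocol for large $\Delta$ uses real-valued messages and may take exponentially many rounds.

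\subsection{Technical Overview}

In the protocol of~\cite{GKMW24}, a set of users can share a noise sample only if all of them trust one common user. It is enough that \emph{every two} of them do, i.e., that they form a clique in $G^2$. Such a set can draw the sample by a perfectly secure computation, and this gives the bound with $\kappa$.

For large $\eps$, good noise consists of a narrow peak of width $\sigma$ and a rare jump of size about $\Delta$. Privacy requires the jump to have probability about $e^{-\eps}\Delta/(1+\sigma)$. Our optimal protocol generates the two parts by different means.

\medskip\noindent\emph{(i) Rare Jumps:} The jumps are drawn by cliques of $G^2$. This gives the second term of~\eqref{eq:phi}.

\medskip\noindent\emph{(ii) Correlated Peaks:} The users sample a Gaussian vector whose \emph{inverse} covariance is supported on $G^2$, with common neighbors running the tests of a rejection sampler. Each coordinate remains uncertain given all the others, while the sum has variance only $O(\vartheta(\sigma^2))$. This gives the first term.

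\medskip
The main step of the lower bound shows that rare jumps cannot benefit from the savings in (ii). In an accurate protocol for bits, each user $v$ needs an event of probability about $e^{-\eps}$ on which its input appears flipped. The protocol gains by making the events of different users coincide. However, the events of two users with disjoint closed neighborhoods coincide with probability only about $e^{-2\eps}$. So, for large $\eps$, the nearby users whose events occur together almost always form a clique of $G^2$, and duality gives $\kappa$.

For general $\Delta$, we extract the widths $\sigma_v$ from an arbitrary protocol, using the largest atom of the adversary's posterior on the input of $v$. A wide posterior forces error $\vartheta(\sigma^2)$ by an orthogonality argument. A narrow one forces frequent jumps.

\subsection{Related Work}

The closest works are~\cite{GKMW24}, which defines the model and the problem, and~\cite{HM25}. The peak-and-jump shape comes from the staircase mechanism~\cite{GV16}, and distributed versions of it were first studied by Pagh and Stausholm~\cite{PS22}. For a single curator, \eqref{eq:phi} reduces to the trade-off $\sigma^2+e^{-\eps}\Delta^3/(1+\sigma)$ of~\cite[Theorem 18]{HM25}.

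Generating DP noise by secure computation goes back to~\cite{DKM06}. Pairwise intersection of the trusted sets is the $Q^2$ condition of Hirt and Maurer~\cite{HM00}, and Lemma~\ref{lem:clique} is an instance of their feasibility theorem. We include a direct proof, which combines additive sharing~\cite{GMW87} with multiplication helpers in the spirit of~\cite{Bea97}. Correlated noise has been used under other threat models, for example in~\cite{AKE24,PACZ26}.

Our lower bound starts from the conditional independence of the two sides of a cut given the messages between them, a standard tool for DP protocols~\cite{BNO08,MMP10,CSS12}. The parameter $\vartheta$ is due to Lov\'asz~\cite{Lov79}; see~\cite{GLS88} for its weighted version.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:main} contains the protocols and lower bounds, and Section~\ref{sec:robust} treats the robust model. Open questions are in Section~\ref{sec:conc}, separating examples in Appendix~\ref{app:examples}, and deferred proofs in Appendix~\ref{app:proofs}.

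\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ have $n$ vertices. Write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and let $d=\max_v|N[v]|$. User $v$ holds $x_v\in\{0,\dots,\Delta\}$, and the goal is an estimate $\ta$ of $a=\sum_vx_v$. Throughout, $p:=e^{-\eps}$.

\subsection{Differential Privacy Definitions and Tools}

A protocol runs in rounds. Users have independent private coins, follow the protocol, and communicate by private messages and broadcasts. Messages may be real numbers. The protocol halts almost surely, and the broadcasts determine both the halting time and $\ta$. The \emph{view} of a set of users consists of their inputs, the messages they send or receive, and all broadcasts. In particular, broadcasts are public even if some user is adjacent to everyone.

\begin{definition}[\cite{GKMW24}]
A protocol is \emph{$(\eps,G)$-TGDP} if, for every $v$, changing $x_v$ alone changes the probability of any event in the view of $V\setminus N[v]$ by a factor of at most $e^\eps$. We write $\Err(G,\eps,\Delta)$ for the infimum of $\max_\bx\E[(\ta-a)^2]$ over all such protocols.
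\end{definition}

Our protocols work on the circle $\T=\R/P\Z\supseteq\Z_P$, where $P\ge6n\Delta$ is a prime. For $y\in\T$, let $\|y\|$ be its distance to $0$. A distribution $\mu$ is \emph{$\eps$-smooth} if $\mu(A+k)\le e^\eps\mu(A)$ for all events $A$ and all integers $|k|\le\Delta$. Smoothness is preserved by reduction modulo $P$ and by convolution with any distribution.

\begin{definition}[Mask]
A \emph{mask} is a subprotocol that does not use the inputs and leaves each user $v$ with a value $R_v\in\T$. Its \emph{total} is $R=\sum_vR_v$. It \emph{hides $\mu$ at $v$ up to a factor $c\ge1$} if there is a random variable $I_v$ such that:
\begin{itemize}
\item $I_v$ determines $(R_u)_{u\ne v}$ and all messages seen by $V\setminus N[v]$, including broadcasts;
\item given $I_v$, the law of $R_v$ lies between $c^{-1}(\mu*\nu)$ and $c\,(\mu*\nu)$, for some distribution $\nu$ that may depend on $I_v$.
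\end{itemize}
We omit the factor when $c=1$.
\end{definition}

Every mask hides the point mass $\delta_0$. When independent masks are added, the hidden distributions are convolved and the factors are multiplied.

\begin{lemma}\label{lem:mask}
Suppose that a mask hides an $\eps$-smooth distribution at every user, up to a factor $c$. Then there is an $(\eps+2\ln c,G)$-TGDP protocol with $|\ta-a|\le\frac{P+2n\Delta}{P-2n\Delta}\|R\|\le2\|R\|$.
\end{lemma}

\begin{proof}
After running the mask, each $v$ broadcasts $x_v+R_v$. The estimate is the representative of $a+R$ in $(-P/2,P/2]$. The view of $V\setminus N[v]$ is a function of $\bx_{-v}$, $I_v$, and $x_v+R_v$. Given $I_v$, the law of $R_v$ is $(\eps+2\ln c)$-smooth, which proves privacy. If $\|R\|<P/2-n\Delta$, then $|\ta-a|=\|R\|$. Otherwise, we use $|\ta-a|\le P/2+n\Delta$.
\end{proof}

\subsection{Graph Parameters}\label{sec:params}

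Users $u,v$ \emph{overlap} if $N[u]\cap N[v]\ne\emptyset$. In that case, fix a \emph{helper} $h(u,v)=h(v,u)$ in the intersection. Otherwise they are \emph{separated}, written $u\perp v$. From now on, a \emph{clique} is a set of pairwise overlapping users. A \emph{packing} is a set of pairwise separated users, and $\rho$ is the largest size of one. The fractional domination number $\optlp$ is the minimum of $\sum_uy_u$ over $y\ge0$ with $\sum_{u\in N[v]}y_u\ge1$ for all $v$.

Let $B_v=\bigcup_{u\in N[v]}N[u]$ be the set of users overlapping $v$. Every $N[u]$ is a clique, so
\begin{equation}\label{eq:ball}
B_v\text{ is a union of at most }d\text{ cliques, and }|B_v|\le d^2.
\end{equation}
For $r\in\R_{\ge0}^V$, the \emph{fractional clique cover number} is the common value of the dual linear programs
\begin{equation}\label{eq:kappa}
\kappa(r):=\min_{y\ge0}\Big\{\sum_Cy_C:\sum_{C\ni v}y_C\ge r_v\ \forall v\Big\}=\max_{w\ge0}\Big\{\sum_vr_vw_v:\sum_{v\in C}w_v\le1\ \forall C\Big\},
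\end{equation}
where $C$ ranges over cliques. The \emph{Lov\'asz number} is
\begin{equation}\label{eq:theta}
\vartheta(r):=\min\big\{\|c\|^2:\ \|b_v\|\le1,\ \langle c,b_v\rangle\ge\sqrt{r_v}\ \ \forall v;\ \ \langle b_u,b_v\rangle=0\ \ \forall u\perp v\big\},
\end{equation}
where $c$ and the $b_v$ are vectors in a real Hilbert space. We write $\kappa=\kappa(\ind)$ and $\vartheta=\vartheta(\ind)$. The following elementary facts are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:params}
Both $\kappa(\cdot)$ and $\vartheta(\cdot)$ are monotone, positively homogeneous, and subadditive. Moreover, $\vartheta(r)\le\kappa(r)$ for all $r$, $\kappa(\ind_U)\le d\,\vartheta(\ind_U)$ for all $U\subseteq V$, and $\rho\le\vartheta\le\kappa\le\optlp$.
\end{lemma}

\section{Aggregation with Trust Graph Differential Privacy}\label{sec:main}

Our main result combines Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

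\begin{theorem}\label{thm:main}
For every graph $G$, every $\Delta\ge1$, and every $\eps\ge\max\{8,\,4.5\ln d\}$,
\[
\Err(G,\eps,\Delta)=\Theta\big(\Phi(G,\eps,\Delta)\big),
\]
where the constants are universal.
\end{theorem}

Evaluating $\Phi$ (Appendix~\ref{app:proofs}) gives the rates in the introduction.

\begin{corollary}\label{cor:regimes}
For $\eps$ as in Theorem~\ref{thm:main}, the optimal MSE is $\Theta(\kappa\Delta^3e^{-\eps})$ if $\Delta^3\le e^\eps/d$, and $\Theta(\Psi\Delta^2e^{-2\eps/3})$ if $\Delta^3\ge e^\eps$. For real inputs in $[0,1]$, it is $\Theta(\Psi e^{-2\eps/3})$. Furthermore, $\Psi\le2\vartheta^{1/3}\kappa^{2/3}$, and $\Psi\ge\vartheta^{1/3}\kappa^{2/3}$ if $G$ is vertex-transitive.
\end{corollary}

\subsection{Algorithm via Clique Covers}

We first show that a clique can sample noise as if its members had a common curator.

\begin{lemma}\label{lem:clique}
Let $C$ be a clique and let $\mu$ be a distribution on $\Z_P$ with rational probabilities. There is a mask whose total has law $\mu$ and which hides $\mu$ at every $v\in C$.
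\end{lemma}

\begin{proof}
Write $\mu$ as the law of $F(\zeta)$, where $\zeta$ is uniform in some $\Z_K$. Each $u\in C$ draws a uniform $\zeta_u\in\Z_K$. The value $\xi=F(\sum_u\zeta_u)$ is computed by an arithmetic circuit over the field $\Z_P$ in the bits of the $\zeta_u$. The members of $C$ evaluate this circuit on additive shares:
\begin{itemize}
\item An input bit is held by its owner, and a constant by a fixed member. All other shares are $0$.
\item Additions are done locally.
\item For a product $\sum_{u,u'}\alpha_u\alpha'_{u'}$ of two shared values, each $u$ computes $\alpha_u\alpha'_u$. For $u\ne u'$, the helper $h(u,u')$ receives $\alpha_u$ and $\alpha'_{u'}$, and returns to $u$ and $u'$ a uniformly random pair with sum $\alpha_u\alpha'_{u'}$. Each member adds up its terms.
\end{itemize}
Let $R_u$ be $u$'s share of $\xi$, with $R_u=0$ outside $C$.

Fix $v\in C$. For pairs containing $v$, we may regard the helper as drawing the \emph{other} member's share uniformly. Let $I_v$ consist of these draws, the helpers' coins for all other pairs, and $(\zeta_u)_{u\ne v}$. Then $I_v$ is independent of $\zeta_v$, so $\xi\sim\mu$ given $I_v$. By induction on the gates, $I_v$ determines all shares of all $u\ne v$. Hence it determines every message except those between $v$ and its helpers, who lie in $N[v]$. Finally, $R_v=\xi-\sum_{u\ne v}R_u$.
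\end{proof}

Let $S_\Delta=\sum_{k=1}^\Delta k^2$.

\begin{theorem}\label{thm:clique}
For every $G$, $\Delta$, and $\eps>0$,
\[
\Err(G,\eps,\Delta)\le\kappa\cdot\min\Big\{\frac{2\Delta^2}{\eps^2},\ \frac{S_\Delta}{\cosh\eps-1}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\sNB(y,1-e^{-b})$ be the law of the difference of two independent negative binomial variables, as in~\cite{GKMW24}. It has support $\Z$, mean $0$, and variance $y/(\cosh b-1)\le2y/b^2$. The parameter $y$ adds under convolution, and for $y=1$ the mass at $k$ is proportional to $e^{-b|k|}$.

Fix $\eps'<\eps$. Let $\cD_y$ be either $\sNB(y,1-e^{-\eps'/\Delta})$ or the multi-scale noise $\sum_{k=1}^\Delta kX_k$ of~\cite{HM25}, where the $X_k\sim\sNB(y,1-e^{-\eps'})$ are independent. In both cases $\cD_1$ is $\eps'$-smooth; in the second, a shift by $\pm k$ is absorbed by $X_k$.

Let $(y_C)$ be an optimal cover for $\kappa$, supported on $m$ cliques. For each of them, apply Lemma~\ref{lem:clique} to a rational distribution that is pointwise within a factor $e^{\eta/m}$ of $\cD_{y_C}\bmod P$, where $0<\eta\le(\eps-\eps')/2$. Add these masks.

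\paragraph{Privacy Analysis.}
Since $\sum_{C\ni v}y_C\ge1$, the sum hides $\cD_1\bmod P$ at every $v$, up to a factor $e^\eta$. Lemma~\ref{lem:mask} gives an $(\eps,G)$-TGDP protocol.

\paragraph{Utility Analysis.}
We have $\E\|R\|^2\le e^\eta\kappa\,\mathrm{Var}(\cD_1)$. Now let $\eta\to0$, $P\to\infty$, and $\eps'\to\eps$.
\end{proof}

\subsection{Improved Algorithm via Semidefinite Programming}

Gaussian noise can be hidden at a cost of $\vartheta$ in place of $\kappa$.

\begin{lemma}\label{lem:gauss}
For every $\sigma\in(0,\infty)^V$, there is a mask with $\E\|R\|^2\le3\vartheta(\sigma^2)$ that hides $\cN(0,\sigma_v^2)\bmod P$ at every $v$, up to a factor $\sqrt2$.
\end{lemma}

\begin{proof}
Take optimal vectors for $\vartheta(\sigma^2)$ and put $g_v=b_v/\langle c,b_v\rangle$. Then $\|g_v\|\le1/\sigma_v$ and $\langle c,g_v\rangle=1$. Define $Q_{vv}=\sigma_v^{-2}$ and $Q_{uv}=\frac12\langle g_u,g_v\rangle$ for $u\ne v$. We have $Q_{uv}=0$ whenever $u\perp v$, and
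\[
z^\top Qz\ \ge\ \frac12\Big\|\sum_vz_vg_v\Big\|^2+\sum_v\frac{z_v^2}{2\sigma_v^2}\ \ge\ \frac{(\sum_vz_v)^2}{2\|c\|^2}.
\]
Thus $Q$ is positive definite and $\ind^\top Q^{-1}\ind=\max_{z\ne0}(\sum_vz_v)^2/z^\top Qz\le2\vartheta(\sigma^2)$.

Let $\eta>0$ be small and $L$ be large. Put $\psi(z)=(1-\eta)\min\{1,\max\{0,2-|z|/L\}\}$. The mask has three steps.
\begin{itemize}
\item Each $v$ draws $z_v$ uniformly from $[-3L,3L]$ and sends it to all its helpers $h(u,v)$.
\item Each $v$ votes yes with probability $\exp(-z_v^2/2\sigma_v^2)$. For each unordered overlapping pair $u\ne v$, the helper votes yes with probability $\exp(-Q_{uv}z_uz_v-9L^2|Q_{uv}|)$. The votes are broadcast. The first two steps are repeated with fresh coins until all votes are yes.
\item Each $v$ sets $R_v=z_v\bmod P$ with probability $\psi(z_v)$, and otherwise draws $R_v$ uniformly from $\T$.
\end{itemize}
The accepted vector $z$ has law $\cN(0,Q^{-1})$ conditioned on $[-3L,3L]^V$.

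\paragraph{Privacy Analysis.}
Let $I_v$ consist of all rejected trials, together with $z_u$ and $R_u$ for all $u\ne v$ in the accepted trial. Since $z_v$ is sent only within $N[v]$ and the last votes are all yes, $I_v$ determines the messages seen by $V\setminus N[v]$. Given $I_v$, the law of $z_v$ is $\cN(m,\sigma_v^2)$ conditioned on $[-3L,3L]$, where $m=-\sigma_v^2\sum_{u\ne v}Q_{uv}z_u$.

The third step removes the effect of this truncation, even when $m$ is far outside the interval. Let $f$ be the density of $\cN(0,\sigma_v^2)\bmod P$. Lemma~\ref{lem:trunc} in Appendix~\ref{app:proofs} shows that the conditional density of $R_v$ is
\begin{equation}\label{eq:trunc}
\psi(m)f(y-m)+\frac{1-\psi(m)}P+o(1)\qquad\text{as }L\to\infty,
\end{equation}
uniformly in $y\in\T$ and $m\in\R$. The main term is the convolution of $f$ with a mixture of a point mass and the uniform distribution, and it is at least $\eta/P$. So the factor is at most $\sqrt2$ once $L$ is large enough in terms of $\eta$.

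\paragraph{Utility Analysis.}
As $\eta\to0$ and $L\to\infty$, the total converges in total variation to $\cN(0,\ind^\top Q^{-1}\ind)\bmod P$. Since $\|R\|$ is bounded, $\E\|R\|^2\le3\vartheta(\sigma^2)$ for small $\eta$ and large $L$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $G$, $\Delta$, and $\eps\ge8$, we have $\Err(G,\eps,\Delta)=O(\Phi(G,\eps,\Delta))$.
\end{theorem}

\begin{proof}
Fix $\sigma\in[0,\Delta]^V$. Note that $2048p\le1$, and raise each $\sigma_v$ to at least $2048p\Delta$. By Lemma~\ref{lem:params}, this adds at most $(2048p\Delta)^2\kappa\le2048p\Delta^2\kappa$ to the objective in~\eqref{eq:phi}. The objective is always at least $p\Delta^2\kappa/2$, so it grows by at most a constant factor. We now have
\[
q_v:=\frac{512\,p\Delta}{1+\sigma_v}\le\frac14.
\]
Let $\lambda$ be the symmetric distribution on $\Z_P$ with $\lambda(j)\propto2^{-\lfloor\|j\|/(\Delta+1)\rfloor}$. It is $(\ln2)$-smooth, and its normalizing sum lies between $2\Delta$ and $8\Delta$. Hence $\lambda(j)\ge1/(8\Delta)$ for $\|j\|\le\Delta$, and $\E_{j\sim\lambda}\|j\|^2=O(\Delta^2)$.

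Let $(y_C)$ be an optimal cover for $\kappa(q)$. List each clique $\lceil my_C\rceil$ times, where the integer $m\ge4$ is so large that the list has length at most $2m\kappa(q)$. We apply Lemma~\ref{lem:mask} to the sum of the following independent masks:
\begin{itemize}
\item the mask of Lemma~\ref{lem:gauss} for $\sigma$;
\item for each entry of the list, the mask of Lemma~\ref{lem:clique} for $(1-\frac1m)\delta_0+\frac1m\lambda$.
\end{itemize}

\paragraph{Privacy Analysis.}
Fix $v$, and let $f$ be the density of $\cN(0,\sigma_v^2)\bmod P$. User $v$ lies in at least $m_v=\lceil mq_v\rceil\le m/2$ entries of the list. Up to a factor $\sqrt2$, the mask therefore hides the density
\[
g=\sum_{i\ge0}\alpha_i\,f*\lambda^{*i},\qquad\text{where }\alpha_i=\Pr[\mathrm{Bin}(m_v,1/m)=i].
\]
Here $\alpha_1=\frac{m_v}m(1-\frac1m)^{m_v-1}\ge q_v/2$.

The Gaussian density on $\R$ satisfies $f(y+j)+f(y-j)\ge2e^{-j^2/2\sigma_v^2}f(y)$, and hence so does its reduction modulo $P$. Summing over the integers $|j|\le\sigma_v\le\Delta$ gives
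\[
f*\lambda\ \ge\ \frac{e^{-1/2}(2\lfloor\sigma_v\rfloor+1)}{8\Delta}\,f\ \ge\ \frac{1+\sigma_v}{32\Delta}\,f.
\]
Let $g_+=g-\alpha_0f$. Then $g_+\ge\alpha_1\,f*\lambda\ge8pf$. Every term of $g_+$ contains a factor $\lambda$, so $g_+(y)\le2g_+(y+k)$ for integers $|k|\le\Delta$. Consequently,
\[
g(y)\le\Big(1+\frac{e^\eps}8\Big)g_+(y)\le\Big(2+\frac{e^\eps}4\Big)g(y+k)\le\frac{e^\eps}2\,g(y+k).
\]
Thus $g$ is $(\eps-\ln2)$-smooth, and the protocol is $(\eps,G)$-TGDP.

\paragraph{Utility Analysis.}
Represent the totals of the clique masks in $(-P/2,P/2)$. They are independent, with mean $0$ and variance $O(\Delta^2/m)$ each. The MSE is therefore
\[
O\big(\vartheta(\sigma^2)+\Delta^2\kappa(q)\big)=O\Big(\vartheta(\sigma^2)+p\Delta^3\kappa\Big(\frac1{1+\sigma}\Big)\Big).\qedhere
\]
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
If $\eps\ge4.5\ln d$, then every $(\eps,G)$-TGDP protocol has MSE at least $\Phi(G,\eps,\Delta)/512$, even on uniformly random inputs.
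\end{theorem}

Fix a protocol and draw the inputs independently and uniformly from $\{0,\dots,\Delta\}$. Let $X=a-\ta$ be the error. Let $M_v$ consist of all broadcasts and all messages between $N[v]$ and its complement. Let $\cF_v$ be the $\sigma$-algebra generated by $\bx_{-v}$, $M_v$, and the coins of the users outside $N[v]$. Define the posterior $\pi_v(z)=\Pr[x_v=z\mid\cF_v]$. We call a bounded function $D_v$ of $(x_v,\pi_v)$ a \emph{test at $v$} if $\E[D_v\mid\cF_v]=0$.

\begin{lemma}\label{lem:posterior}
The following hold almost surely.
\begin{enumerate}
\item[(a)] $\pi_v(z)\ge p\,\pi_v(z')$ for all $z,z'$.
\item[(b)] If $u\perp v$, then $x_u$ and $\pi_u$ are $\cF_v$-measurable.
\item[(c)] Tests satisfy $\E[XD_v]=\E[x_vD_v]$, and $\E[D_uD_v]=0$ whenever $u\perp v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inputs and coins inside $N[v]$ are independent of those outside. Each message in $M_v$ is a function of the earlier ones and of the inputs and coins of one side. Conditioning on it preserves the independence, so the two sides are independent given $M_v$. Therefore
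\[
\pi_v(z)=\Pr[x_v=z\mid\bx_{-v},M_v]=\Pr[x_v=z\mid\bx_{N(v)},M_v].
\]
The first form, Bayes' rule, and the privacy of $M_v$ give (a). By the second form, $(x_u,\pi_u)$ is a function of the view of $N[u]$. If $u\perp v$, then $N[u]\subseteq V\setminus N[v]$, and the view of the latter set is $\cF_v$-measurable. This gives (b). For (c), both $X-x_v$ and $D_u$ are $\cF_v$-measurable.
\end{proof}

The next inequality says that a set of large weight must contain separated pairs.

\begin{lemma}\label{lem:pairs}
Let $w$ be feasible for the maximization in~\eqref{eq:kappa}. For all $B\subseteq V$ and $\ell\in[0,1]^B$,
\[
\sum_{u\in B}w_u\ell_u\ \le\ 1+\sum_{u\in B}\ \sum_{u'\in B:\,u'\perp u}w_u\ell_u\ell_{u'}.
\]
\end{lemma}

\begin{proof}
Both sides are multilinear in $\ell$, so we may assume that $\ell$ is the indicator of a set $A$. The members of $A$ that overlap all of $A$ form a clique, and have total weight at most $1$. Every other member $u$ contributes at least $w_u$ to the double sum.
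\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\E X^2<\infty$. Define the \emph{width} $\Gamma_v=1/\max_z\pi_v(z)\in[1,\Delta+1]$, and let the number $\gamma_v$ be a median of $\Gamma_v$. We bound the error in two ways.

\paragraph{Wide Posteriors.}
Let $D_v=\sum_z\pi_v(z)\sgn(x_v-z)$. This is a test with $|D_v|\le1$. For independent $z,z'\sim\pi_v$, symmetry gives $\E[x_vD_v\mid\cF_v]=\frac12\E|z-z'|$. Every atom of $\pi_v$ is at most $1/\Gamma_v$, so $\Pr[|z-z'|>i]\ge1-(2i+1)/\Gamma_v$. Let $m$ be an integer nearest to $\Gamma_v/2$. Summing over $0\le i<m$,
\[
\E|z-z'|\ \ge\ m-\frac{m^2}{\Gamma_v}\ =\ \frac{\Gamma_v}4-\frac{(m-\Gamma_v/2)^2}{\Gamma_v}\ \ge\ \frac{\Gamma_v-1}4.
\]
Since $\Gamma_v\ge\gamma_v$ with probability at least $1/2$, we get $\E[XD_v]\ge(\gamma_v-1)/16$. By Lemma~\ref{lem:posterior}(c), the elements $c=16X$ and $b_v=D_v$ of $L^2$ are feasible in~\eqref{eq:theta} for the weights $(\gamma-1)^2$. Hence
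\begin{equation}\label{eq:wide}
\vartheta\big((\gamma-1)^2\big)\le256\,\E X^2.
\end{equation}

\paragraph{Narrow Posteriors.}
Put $\beta=d^{-3}$ and define
\[
q_v=\min\Big\{\frac{p(\Delta+1)}{\gamma_v},\ \beta\Big\},\qquad
\ell_v=\frac{q_v\,\ind[\Gamma_v\le\gamma_v]}{(\Delta+1)\,\pi_v(x_v)}.
\]
When $\Gamma_v\le\gamma_v$, Lemma~\ref{lem:posterior}(a) gives $\pi_v(z)\ge p/\gamma_v$ for every $z$. So $\ell_v\in[0,1]$. Multiplication by $\ell_v$ flattens the posterior: for every function $\phi$,
\begin{equation}\label{eq:flat}
\E[\ell_v\,\phi(x_v)\mid\cF_v]=q_v\,\ind[\Gamma_v\le\gamma_v]\cdot\frac1{\Delta+1}\sum_{z=0}^\Delta\phi(z).
\end{equation}
Taking $\phi=1$ and using Lemma~\ref{lem:posterior}(b), we obtain
\begin{equation}\label{eq:rare}
\E\ell_v\le q_v,\qquad\text{and}\qquad\E[\ell_u\ell_{u'}]\le q_uq_{u'}\le\beta q_u\quad\text{for }u\perp u'.
\end{equation}
By~\eqref{eq:flat}, $D'_v=\ell_v\sgn(x_v-\Delta/2)$ is a test. The average of $|z-\Delta/2|$ over $z\in\{0,\dots,\Delta\}$ is at least $\Delta/4$, and $\Pr[\Gamma_v\le\gamma_v]\ge1/2$. Thus $\E[XD'_v]=\E[(x_v-\Delta/2)D'_v]\ge q_v\Delta/8$.

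Let $w$ attain the maximum in~\eqref{eq:kappa} for $\kappa(q)$, and put $Y=\sum_vw_vD'_v$. Then $\E[XY]\ge\Delta\kappa(q)/8$. Tests at separated users are orthogonal, so
\begin{align*}
\E Y^2
&\le\sum_vw_v\,\E\Big[\ell_v\sum_{u\in B_v}w_u\ell_u\Big]\\
&\le\sum_vw_v\,\E\ell_v+\sum_vw_v\sum_{u\in B_v}\ \sum_{u'\in B_v:\,u'\perp u}w_u\,\E[\ell_u\ell_{u'}]&&\text{(Lemma~\ref{lem:pairs} and $\ell_v\le1$)}\\
&\le\kappa(q)+d^2\beta\sum_uw_uq_u\sum_{v\in B_u}w_v&&\text{(by~\eqref{eq:rare} and $|B_v|\le d^2$)}\\
&\le(1+d^3\beta)\,\kappa(q)=2\kappa(q).&&\text{($B_u$ is covered by $d$ cliques)}
\end{align*}
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:narrow}
\Delta^2\kappa(q)\le128\,\E X^2.
\end{equation}

\paragraph{Combining the Bounds.}
The hypothesis on $\eps$ says that $p\le\beta^{3/2}$. Let $U=\{v:q_v=\beta\}$. Set $\sigma_v=\max\{\gamma_v-1,\ p\Delta/\beta\}$ for $v\in U$, and $\sigma_v=\gamma_v-1$ otherwise. Then $\sigma\in[0,\Delta]^V$. Since $(p/\beta)^2\le\beta$, every $v$ satisfies
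\[
\frac{p\Delta}{1+\sigma_v}\le q_v\qquad\text{and}\qquad\sigma_v^2\le(\gamma_v-1)^2+\Delta^2q_v.
\]
By Lemma~\ref{lem:params}, \eqref{eq:wide}, and~\eqref{eq:narrow},
\[
\Phi\le\vartheta\big((\gamma-1)^2\big)+\Delta^2\vartheta(q)+\Delta^2\kappa(q)\le512\,\E X^2.\qedhere
\]
\end{proof}

If $G^2$ is perfect, as it is for forests and interval graphs, the maximum in~\eqref{eq:kappa} is attained by the indicator of a packing~\cite[Chapter 9]{GLS88}. Then $\E Y^2\le\kappa(q)$ holds without capping $q_v$ at $\beta$, and we may take $U=\emptyset$. For these graphs, Theorem~\ref{thm:main} therefore holds for all $\eps\ge8$.

\subsection{The Leading Constant}

For fixed $G$ and $\Delta$, the protocol of Theorem~\ref{thm:clique} is asymptotically within a factor of two of optimal. Call distinct users $u,v$ \emph{twins} if $N[u]=N[v]$.

\begin{theorem}\label{thm:constant}
For fixed $G$ and $\Delta$, as $\eps\to\infty$,
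\[
(1-o(1))\,\kappa S_\Delta e^{-\eps}\ \le\ \Err(G,\eps,\Delta)\ \le\ (2+o(1))\,\kappa S_\Delta e^{-\eps}.
\]
If every user has a twin, then $\Err(G,\eps,\Delta)=(2+o(1))\,\kappa S_\Delta e^{-\eps}$.
\end{theorem}

The constant $1$ is also attained, by randomized response~\cite{War65} on the edgeless graph with $\Delta=1$.

\begin{proof}
The upper bound is Theorem~\ref{thm:clique}. For the lower bound, it suffices to consider protocols with MSE $O(p)$. Fix an input $\bx$, an integer $k\ne0$, and $\eta\in(0,1/2)$. Let $V_k=\{v:0\le x_v+k\le\Delta\}$, and let $A_k$ be the event $|\ta-\sum_vx_v-k|<\eta$. For $v\in V_k$, let $\bx^v$ be $\bx$ with $x_v$ increased by $k$, and put $\ell_v=p\,\pi_v(x_v+k)/\pi_v(x_v)\in[0,1]$.

By Bayes' rule, $\E_\bx[\ell_vZ]=p\,\E_{\bx^v}[Z]$ for every bounded $\cF_v$-measurable $Z$. By Lemma~\ref{lem:posterior}(b), we may apply this twice to get $\E_\bx[\ell_u\ell_v]=p^2$ for $u\perp v$. Markov's inequality gives $\Pr_{\bx^v}[A_k]=1-O(p/\eta^2)$. Let $w$ attain the maximum for $\kappa(\ind_{V_k})$. Multiplying Lemma~\ref{lem:pairs} by $\ind_{A_k}$ and taking expectations,
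\[
\Pr_\bx[A_k]+n^2p^2\ \ge\ \sum_{v\in V_k}w_v\,p\Pr_{\bx^v}[A_k]\ =\ (1-o(1))\,p\,\kappa(\ind_{V_k}).
\]
The events $A_k$ are disjoint, and $\eta$ is arbitrary. So the MSE at $\bx$ is at least $(1-o(1))\,p\sum_kk^2\kappa(\ind_{V_k})$.

For $\bx=\mathbf 0$, this sum is $\kappa S_\Delta$. If every user has a twin, choose $\bx$ to take both values $0$ and $\Delta$ in each class of twins. Then $V_k$ meets every class whenever $1\le|k|\le\Delta$. A clique remains a clique when we add the twins of its members, so $\kappa(\ind_{V_k})=\kappa$ and the sum is $2\kappa S_\Delta$.
\end{proof}

\section{Robust Trust Graph Differential Privacy}\label{sec:robust}

Given $\bt=(t_v)_{v\in V}$, a protocol is \emph{$(\eps,G,\bt)$-RTGDP}~\cite{GKMW24} if the view of $V\setminus(N[v]\setminus T)$ is $\eps$-DP in $x_v$ for every $v$ and every $T\subseteq N(v)$ with $|T|\le t_v$. The bounds of~\cite{GKMW24} for this model match only in a bi-criteria sense, after $\bt$ is increased. For large $\eps$, no such increase is needed.

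Call each pair $i=(v,T)$ as above a \emph{requirement}, with owner $v$ and trusted set $H_i=N[v]\setminus T$. Two requirements overlap if their trusted sets intersect. Define $\Phi^\bt$ by~\eqref{eq:phi}, \eqref{eq:kappa}, and~\eqref{eq:theta}, with vectors indexed by requirements in place of users.

\begin{theorem}\label{thm:robust}
Let $t=\max_vt_v$. If $\eps\ge\max\{8,\ 1.5(t+3)\ln d\}$, then the optimal MSE of an $(\eps,G,\bt)$-RTGDP protocol is $\Theta(\Phi^\bt)$, where the constants are universal.
\end{theorem}

\begin{proof}
For the upper bound, run the masks of Theorem~\ref{thm:upper} with one participant per requirement, played by its owner. Choose the helpers $h(i,j)\in H_i\cap H_j$. Each user broadcasts its input plus the values $R_i$ of all its requirements. The proofs of Lemmas~\ref{lem:clique} and~\ref{lem:gauss} use only that a participant and its helpers lie in its trusted set, which is still true. The variable $I_i$ determines $R_j$ for every $j\ne i$, including the other requirements of the same owner. Hence Lemma~\ref{lem:mask} and the analysis in Theorem~\ref{thm:upper} apply to each requirement.

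For the lower bound, define $M_i$, $\cF_i$, and $\pi_i$ using the input of the owner of $i$, with $H_i$ in place of $N[v]$. Lemma~\ref{lem:posterior} holds as before, because each owner lies in its trusted set. The requirements overlapping $i$ are covered by the at most $d$ cliques $\{j:u\in H_j\}$ with $u\in H_i$. Each user owns at most $d^t$ requirements, so each of these cliques has size at most $d^{t+1}$. Thus~\eqref{eq:ball} holds with $d^{t+2}$ in place of $d^2$, and the proof of Theorem~\ref{thm:lower} goes through with $\beta=d^{-(t+3)}$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

We have determined the optimal error of aggregation on every trust graph once $\eps$ is logarithmic in the degree. The error has two sources, narrow noise and rare jumps, and the graph affects them through different parameters. It would be interesting to describe how the error changes as $\eps$ grows from a constant to $\ln d$. Another question is whether the mask of Lemma~\ref{lem:gauss} can be generated with polynomial communication.

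\appendix

\section{Example Graphs}\label{app:examples}

We will use the following bound. For $s\in(0,\infty)^V$ and $\tau>0$, let $U=\{v:s_v\ge\tau\}$. By monotonicity,
\begin{equation}\label{eq:split}
\vartheta(s^2)+\kappa(1/s)\ \ge\ \tau^2\,\vartheta(\ind_U)+\tau^{-1}\kappa(\ind_{V\setminus U}).
\end{equation}

\begin{proposition}\label{prop:examples}
There are arbitrarily large graphs with $\kappa=1$ and $\optlp\ge\sqrt n/2$. For every large $m$, there is also a graph on $n\le m^2$ vertices with
\[
\rho=O(\log m),\qquad\vartheta=\Theta(m^{1/2}),\qquad\Psi=\widetilde\Theta(m^{5/6}),\qquad\kappa=\widetilde\Theta(m).
\]
On the latter graph, for $\Delta=1$ and $\eps=\frac18\ln d$, we have $\Err=O(m^{1/2}\log m)$ but $\Phi=\widetilde\Omega(m^{3/4})$.
\end{proposition}

\begin{proof}
The first graph is the gap example of~\cite{GKMW24}. Its vertex set is $[k]\times[k]$, and two vertices are adjacent when they share a coordinate. Any two users overlap, so $\kappa=1$. On the other hand, $\optlp\ge k^2/(2k-1)$.

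For the second, take a graph $F$ on $[m]$ such that both $F$ and its complement have clique number $O(\log m)$ and Lov\'asz number $O(\sqrt m)$. A uniformly random graph has these properties with high probability~\cite{Juh82}. Let $G$ have vertex set $[m]\cup E(F)$. Join each element of $E(F)$ to its two endpoints and to all other elements of $E(F)$.

Two distinct users in $[m]$ overlap exactly when they are adjacent in $F$, and $E(F)$ is a clique. Hence $\rho=O(\log m)$, $\vartheta=O(\sqrt m)$, and $\kappa\le m+1$. The product of the Lov\'asz numbers of a graph and its complement is at least the number of vertices~\cite{Lov79}. So every $U\subseteq[m]$ has $\vartheta(\ind_U)=\Omega(|U|/\sqrt m)$. Also, $\kappa(\ind_U)=\Omega(|U|/\log m)$. This gives the claims on $\vartheta$ and $\kappa$. For $\Psi$, use the constant vector $s=m^{1/6}$ for the upper bound, and~\eqref{eq:split} with $\tau=m^{1/6}$ for the lower bound.

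Now let $\Delta=1$ and $\eps=\frac18\ln d$. Since $|E(F)|\le d\le m^2$, we have $\eps\ge8$ for large $m$, and $\Phi\ge p\kappa/2=\widetilde\Omega(m^{3/4})$.

To bound $\Err$, we use the known device of mixing in uniform noise to obtain pure DP (see, e.g.,~\cite{LWMW25}). Choose $P\le12n$ and apply Lemma~\ref{lem:gauss} with $\sigma_v^2=10\ln n$ for all $v$. Each user also adds a uniform element of $\T$ with probability $n^{-3}$. The hidden density is $g=(1-n^{-3})f+n^{-3}/P$, where $f$ is the Gaussian density reduced modulo $P$. At points $|z|\le\sigma_v^2$ of the real line, a unit shift changes the Gaussian density by a factor of at most $e^2$. The remaining points contribute $O(n^{-5})\le n^{-3}/P$ to $f$. So $g$ is $2$-smooth, and Lemma~\ref{lem:mask} gives a $(3,G)$-TGDP protocol with MSE $O(\vartheta\log n+n^{-2}P^2)=O(m^{1/2}\log m)$.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

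\begin{proof}[Proof of Lemma~\ref{lem:params}]
Monotonicity and homogeneity are immediate, and covers can be added. For subadditivity of $\vartheta$, take solutions $(c,b_v)$ for $r$ and $(c',b'_v)$ for $r'$. Use $c\oplus c'$ and $(\sqrt{r_v}\,b_v\oplus\sqrt{r'_v}\,b'_v)/\sqrt{r_v+r'_v}$, reading $0/0$ as $0$.

Given a cover $(y_C)$ for $r$, let $c=(\sqrt{y_C})_C$. Let $b_v$ be the restriction of $c$ to the cliques containing $v$, normalized if it is nonzero. Separated users share no clique, so this proves $\vartheta(r)\le\kappa(r)$.

If $A\subseteq U$ is a packing, then Bessel's inequality gives $|A|\le\vartheta(\ind_U)$. In particular, $\rho\le\vartheta$. If $A$ is maximal within $U$, then $U\subseteq\bigcup_{v\in A}B_v$, so $\kappa(\ind_U)\le d|A|$ by~\eqref{eq:ball}. Finally, a fractional dominating set is a cover by the cliques $N[u]$, so $\kappa\le\optlp$.
\end{proof}

\begin{lemma}\label{lem:trunc}
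For fixed $\sigma_v$, $P$, and $\eta$, the estimate~\eqref{eq:trunc} holds uniformly in $y$ and $m$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\cN(0,\sigma_v^2)$ on $\R$, and let $Z_m=\int_{-3L}^{3L}\varphi(z-m)\,dz$. The conditional density of $R_v$ is $K_m(y)+(1-\int_\T K_m)/P$, where
\[
K_m(y)=\frac1{Z_m}\sum_{z\in y+P\Z}\psi(z)\,\varphi(z-m).
\]
It suffices to show that $K_m(y)-\psi(m)f(y-m)\to0$ uniformly.

If $|m|\le2.5L$, then $Z_m\to1$ uniformly. The function $\psi$ is $(1/L)$-Lipschitz. Also, $f$ and $\sum_{z\in y+P\Z}|z-m|\,\varphi(z-m)$ are bounded independently of $y$ and $m$. This proves the claim in this case.

If $m>2.5L$, then $\psi(m)=0$. For $z\le2L$ and $z'\in[2.5L-1,2.5L]$, with $L\ge2$, we have $(m-z)^2-(m-z')^2\ge(L/2-1)^2$. Hence $\varphi(z-m)/Z_m\le\exp(-(L/2-1)^2/2\sigma_v^2)$. Only $O(L)$ terms of $K_m(y)$ are nonzero, and all have $z\le2L$. So $K_m(y)\to0$ uniformly. The case $m<-2.5L$ is symmetric.
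\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Let $b=\Delta p^{1/3}$, and let $\Phi_\sigma$ be the objective in~\eqref{eq:phi}. With $U=\{v:\sigma_v\ge1\}$,
\begin{equation}\label{eq:level}
\Phi_\sigma\ \ge\ \vartheta(\ind_U)+\tfrac12b^3\,\kappa(\ind_{V\setminus U}).
\end{equation}
Suppose that $b^3\le1/d$. Then $\vartheta(\ind_U)\ge b^3\kappa(\ind_U)$ by Lemma~\ref{lem:params}, so $\Phi\ge b^3\kappa/2$. The choice $\sigma=0$ gives $\Phi\le b^3\kappa$.

Suppose next that $b\ge1$. Then~\eqref{eq:level} gives $\Phi_\sigma\ge\vartheta/2$. Taking $s=(1+\sigma)/b$, we get
\[
b^2\Psi\le\vartheta\big((1+\sigma)^2\big)+b^3\kappa\Big(\frac1{1+\sigma}\Big)\le2\vartheta+2\Phi_\sigma\le6\Phi_\sigma.
\]
Conversely, given $s$, take $\sigma_v=\min\{bs_v,\Delta\}$. Then $1/(1+\sigma_v)\le1/(bs_v)+1/\Delta$, and so $\Phi\le b^2\Psi+b^2p^{1/3}\kappa$. By~\eqref{eq:split} with $\tau=d^{1/3}$ and Lemma~\ref{lem:params}, we have $\Psi\ge d^{-1/3}\kappa\ge p^{1/3}\kappa$. Thus $\Phi=\Theta(b^2\Psi)$.

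For real inputs, restrict them to multiples of $1/\Delta$ for the lower bound, and round them to such multiples for the upper bound. Rounding changes the sum by at most $n/\Delta$, which vanishes as $\Delta\to\infty$.

Finally, let $\tau=(\kappa/\vartheta)^{1/3}$. The constant vector $s=\tau$ gives $\Psi\le2\vartheta^{1/3}\kappa^{2/3}$. If $G$ is vertex-transitive, then averaging $\ind_U$ over automorphisms and using subadditivity gives $\vartheta(\ind_U)\ge\vartheta|U|/n$ for every $U$, and likewise for $\kappa$. So~\eqref{eq:split} yields $\Psi\ge\vartheta^{1/3}\kappa^{2/3}$.
\end{proof}

\end{document}
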